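# Conflict Lower Bounds for Local Translations of Conditional Constraints over Unbounded Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional aggregates in hybrid Answer Set Programming (ASP) are implemented by a modular translation into condition-free linear constraints. An ASP solver then decides the conditions, and a constraint solver checks the arithmetic. We show that, over unbounded integers, this division of labor has an exponential cost that no modular translation avoids. We count the conflicts reported by the constraint solver. Boolean reasoning is free, and conflicts may use arbitrary new linear inequalities. A translation may replace pieces of the program by projectively strongly equivalent modules of any size, each with its own auxiliary variables. If aggregate rules are translated one at a time and all other formulas are kept, then exchanging two nested conditional sums over an $n\times n$ table takes $2^{\Omega(n)}$ conflicts. Our main result covers modules that overlap and span many rules. For a program of size $O(n^2)$, every translation with polynomially many modules, each seeing at most $n^{1-\varepsilon}$ program variables, needs $2^{n^{\varepsilon-o(1)}}$ conflicts. The exponent $\varepsilon$ is optimal for this program, for every fixed $0<\varepsilon<1$.

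## 1 Introduction

Hybrid ASP lets a program speak about quantities without grounding their values. Cabalar, Fandinno, Schaub and Wanko [3] brought aggregates into this setting by adding conditional expressions to the logic of Here-and-There with constraints ($\mathit{HT}_C$; [5]). They also gave a modular translation that replaces each conditional expression by an auxiliary variable. Its output can be solved as in lazy Satisfiability modulo Theories (SMT; [13]): an ASP solver proposes truth values for the constraints, and a constraint solver objects when they are inconsistent. The system *flingo* [4] follows this design.

Consider a variation of the tax example in [3]. Let $x_{ij}$ be the revenue of region $i$ from tax $j$, and let atoms $p_i$ and $q_j$ select regions and taxes. The rules

$$\mathit{row}_i := \mathit{sum}\{x_{i1}:q_1,\dots,x_{in}:q_n\},\qquad y := \mathit{sum}\{\mathit{row}_1:p_1,\dots,\mathit{row}_n:p_n\}$$

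compute the selected revenue. Summing the columns first gives the same total. How much work does a lazy solver need to establish this?

A lower bound for one encoding would not settle the matter, since better auxiliary variables might remove the difficulty. We therefore prove bounds for all translations that meet the correctness criterion of [3] piece by piece. Throughout, integer variables are unbounded, target constraints are linear, and each auxiliary variable belongs to one module.

We first show that the tax example needs $2^{\Omega(n)}$ conflicts, however its aggregate rules are individually translated. This example can be repaired by auxiliary variables that combine information from different rules. Our main theorem shows that such repairs fail in general. For a second program, of size $O(n^2)$, we let each module see any $s$ program variables. Constant $s$ forces $2^{\Omega(n)}$ conflicts. With polynomially many modules and $s=n^{1-\varepsilon}$, the best achievable number is $2^{n^{\varepsilon\pm o(1)}}$. With $s=n$, it drops to $O(n^2)$. None of these results depends on a complexity assumption. Proofs are given in the appendix.

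## 2 Here-and-There with Conditional Linear Constraints

We recall the finite linear fragment of [3], with variables sorted into Boolean and integer ones. A *valuation* is a partial function that maps Boolean variables to *true* and integer variables into $\mathbb Z$. An *interpretation* is a pair $\langle h,t\rangle$ of valuations with $h\subseteq t$.

A *linear term* is an integer or an integer multiple of an integer variable. A *conditional term* has the form $(\lambda|\lambda':\varphi)$, where $\lambda,\lambda'$ are linear terms and the formula $\varphi$ is *condition-free*, that is, contains no conditional terms. Under $\langle h,t\rangle$, this term stands for $\lambda$ if $\langle h,t\rangle\models\varphi$, and for $\lambda'$ if $\langle t,t\rangle\not\models\varphi$. Otherwise it has no value.

An atom is a Boolean variable or a comparison $a\le b$ of finite sums of terms. A Boolean variable holds in $\langle h,t\rangle$ if $h$ makes it true. A comparison holds if all its terms have values under $h$ and these values satisfy it. The connectives $\bot,\wedge,\vee$ have their usual meaning. An implication holds if, in each of $\langle h,t\rangle$ and $\langle t,t\rangle$, its antecedent fails or its consequent holds. We write $\neg\varphi$ for $\varphi\to\bot$. A valuation $t$ is a *stable model* of a theory $\Gamma$ if $\langle t,t\rangle\models\Gamma$ and no $h\subsetneq t$ has $\langle h,t\rangle\models\Gamma$. All theories in this paper are finite.

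We use the following abbreviations.

- An equation is a conjunction of two comparisons.
- $\mathit{def}(a)$ is $a\le a$. For Boolean $p$, $\mathit{def}(p)$ is $p$.
- $\mathit{sum}\{\lambda_1:\varphi_1,\dots\}$ is the sum of the terms $(\lambda_i|0:\varphi_i\wedge\mathit{def}(\lambda_i))$.
- $x:=a$ is $\neg\neg\mathit{def}(a)\wedge(\mathit{def}(a)\to x=a)$.

The translation $\delta$ of [3] replaces each term $\tau=(\lambda|\lambda':\varphi)$ by a fresh variable $x_\tau$. It then adds the set $\delta(\tau)$ of formulas

$$\begin{aligned}
\varphi\wedge\mathit{def}(\lambda)&\to x_\tau=\lambda, & \neg\varphi\wedge\mathit{def}(\lambda')&\to x_\tau=\lambda',\\
\varphi\wedge\mathit{def}(x_\tau)&\to x_\tau=\lambda, & \neg\varphi\wedge\mathit{def}(x_\tau)&\to x_\tau=\lambda',\\
\mathit{def}(x_\tau)&\to\varphi\vee\neg\varphi.
\end{aligned}$$

## 3 Local Translations and Lazy Refutations

The correctness of $\delta$ is expressed in [3] by projected strong equivalence. We take this property as the definition of a module.

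**Definition 1.** Let $\Gamma$ be a theory over a finite set $V$ of variables. A *module* for $\Gamma$ with *scope* $V$ is a condition-free theory $T$ over $V\cup Y$, where $Y$ is a set of fresh auxiliary variables, with the following property. For every theory $\Delta$ that does not mention $Y$, the stable models of $T\cup\Delta$, with $Y$ dropped, are exactly those of $\Gamma\cup\Delta$.

**Definition 2.** A *translation* of $\Gamma$ is a union $T=\bigcup_m T_m$, where $\Gamma=\bigcup_m\Gamma_m$ and each $T_m$ is a module for $\Gamma_m$. The scopes $V_m$ consist of variables of $\Gamma$. The sets of auxiliary variables are pairwise disjoint and do not meet the variables of $\Gamma$. The *width* of the translation is $\max_m|V_m|$.

We place no bound on the size of a module or on the time needed to find it. The pieces $\Gamma_m$ may overlap, and a scope may contain variables from distant parts of the program. A piece may also be empty, in which case its module just supplies additional variables.

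By Theorem 2 of [3], $\delta(\Gamma)$ is a module for $\Gamma$. By Proposition 6 of [3], $\delta(\tau)$ is a module for the empty theory. A union of modules with disjoint auxiliary variables is a module for the union of their pieces, as one sees by replacing the pieces one at a time.

We next describe the solver. Let $T$ be condition-free, and let $Z$ be its set of integer variables. A *form* is a linear map $\ell:\mathbb Q^Z\to\mathbb Q$. An *inequality* is an expression $\ell\ge c$ in which $c$ and the coefficients of $\ell$ are integers. Its *complement* is $-\ell\ge1-c$. Collecting terms turns each comparison in $T$ into an inequality, and we call these the inequalities of $T$.

An *answer* is a set $\sigma$ of inequalities that contains exactly one member of each complementary pair, and contains $0\ge c$ for all $c\le0$. It need not have a solution. The *skeleton* $T^\sigma$ is a propositional theory obtained by replacing each comparison in $T$. If its inequality is outside $\sigma$, the comparison becomes $\bot$. Otherwise it becomes the conjunction of new atoms $\mathit{def}_x$, one for each variable $x$ it mentions. This treatment of undefined variables goes back to [5].

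For a valuation $t$, let $M(t)$ contain its true Boolean variables and the atoms $\mathit{def}_x$ for its defined integer variables.

**Observation 1.** Let $z\in\mathbb Z^Z$ agree with $t$ on the integer variables that $t$ defines. Suppose that an inequality of $T$ is in $\sigma$ exactly when it holds at $z$. Then, for all $h\subseteq t$,

$$\langle h,t\rangle\models T\quad\text{iff}\quad\langle M(h),M(t)\rangle\models T^\sigma .$$

This holds for atoms by definition and extends to formulas by induction. Note that $h\mapsto M(h)$ is a bijection from the valuations below $t$ to the subsets of $M(t)$.

**Definition 3.** An answer $\sigma$ is a *candidate* if $T^\sigma$ has a stable model. A *conflict* is a finite set of inequalities with no integer solution. A *refutation* of $T$ is a finite set of conflicts such that every candidate includes one of them.

Suppose that a lazy solver reports that $T$ has no stable model, and that all its arithmetic knowledge consists of clauses of inequalities valid over $\mathbb Z^Z$. The negations of these clauses then form a refutation. Explanations of propagations count as conflicts here. The solver may introduce bounds, partial sums, cuts or any other linear atoms. We charge nothing for ASP solving, for deciding integer feasibility, or for the length of a conflict.

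## 4 Exchanging Two Sums

Let $\Pi_n$ contain the *input formulas* $p_i\vee\neg p_i$, $q_j\vee\neg q_j$ and $\mathit{def}(x_{ij})$ for $1\le i,j\le n$, together with

$$\begin{aligned}
\mathit{row}_i&:=\mathit{sum}\{x_{i1}:q_1,\dots,x_{in}:q_n\}\quad(1\le i\le n) &&(1)\\
y&:=\mathit{sum}\{\mathit{row}_1:p_1,\dots,\mathit{row}_n:p_n\} &&(2)\\
\mathit{col}_j&:=\mathit{sum}\{x_{1j}:p_1,\dots,x_{nj}:p_n\}\quad(1\le j\le n) &&(3)\\
y'&:=\mathit{sum}\{\mathit{col}_1:q_1,\dots,\mathit{col}_n:q_n\} &&(4)\\
\bot&\leftarrow y\le y'. &&(5)
\end{aligned}$$

The program has no recursion. It has no stable model, since its rules force $y=y'$.

**Theorem 1.** *Let $T$ be a translation of $\Pi_n$ that keeps the input formulas and (5), and replaces each of the lines (1)–(4) by a module whose scope is the set of variables of that line. Then every refutation of $T$ has $2^{\Omega(n)}$ conflicts.*

This covers $\delta$ and every other translation of the aggregate rules one at a time. It even allows a translator to treat all ground instances of a rule together.

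The proof constructs a false answer in which $y$ exceeds $y'$. Let the inputs grow at widely different rates. Then all auxiliary variables can be taken to be affine functions of the inputs, and growth alone decides an inequality unless the growing parts cancel. If they cancel for a whole rectangle of selections $(p,q)$, we can measure how many copies of $y-y'$ the inequality contains. We decide it as though $y-y'$ were large and positive. A small set of conflicts cannot expose this for every selection.

For $\Pi_n$, looking across rules removes the difficulty.

**Proposition 1.** *After adding the modules $\delta((x_{ij}|0:p_i\wedge q_j))$ for all $i,j$, the theory $\delta(\Pi_n)$ has a refutation with $O(n^2)$ conflicts.*

Each added module sees only three variables. One might hope that enough modules of small scope always suffice. The next section shows that they do not.

## 5 A Trade-off between Width and Conflicts

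Take the grid with vertices $(i,j)$ for $0\le i,j\le n$, where $i$ is the column and $j$ is the row. Its *root* is $(0,0)$. It has horizontal edges from $(i-1,j)$ to $(i,j)$ and vertical edges from $(i,j-1)$ to $(i,j)$. Each edge $e$ carries an integer variable $x_e$.

There are $2n$ Boolean variables $p_1,\dots,p_n,q_1,\dots,q_n$, called *switches*. We put $\mathit{sw}(e)=p_i$ for a horizontal edge entering column $i$, and $\mathit{sw}(e)=q_j$ for a vertical edge entering row $j$. One may think of offices exchanging payments, where a true switch means that sender and receiver use opposite sign conventions. The *balance* of a vertex is

$$\mathit{bal}(v)=\sum_{e\text{ leaves }v}x_e+\sum_{e\text{ enters }v}(x_e\,|\,{-x_e}:\mathit{sw}(e)).$$

The program $\Gamma_n$ contains $p\vee\neg p$ for every switch $p$, the fact $\mathit{def}(x_e)$ for every edge $e$, and the rules

$$\bot\leftarrow\neg(\mathit{bal}(0,0)\ge1),\qquad\quad \bot\leftarrow\neg(\mathit{bal}(v)=0)\quad\text{for }v\ne(0,0).$$

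It has $O(n^2)$ formulas, each with at most six variables.

In calculations about $\Gamma_n$, we read a true switch as $-1$ and a false one as $+1$. Put

$$P_i=p_1\cdots p_i,\qquad Q_j=q_1\cdots q_j,\qquad \chi_{(i,j)}=P_iQ_j .$$

The two contributions of each edge to $\sum_v\chi_v\,\mathit{bal}(v)$ cancel. This sum is therefore zero, and $\Gamma_n$ has no stable model.

**Theorem 2.**

1. *Fix $s$. For every translation of $\Gamma_n$ of width at most $s$, with any number of modules, every refutation has $2^{\Omega(n)}$ conflicts.*
2. *Fix $C>0$ and $0<\gamma<\varepsilon<1$, and let $n$ be sufficiently large. For every translation of $\Gamma_n$ of width at most $n^{1-\varepsilon}$ with at most $n^C$ modules, every refutation has at least $2^{n^\gamma}$ conflicts.*
3. *For $6\le s\le n$, some polynomial-size translation of $\Gamma_n$, of width at most $s$ and with $O(n^2)$ modules, has a refutation with $O(n^2+n\,2^{n/s})$ conflicts.*

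The optimum is thus $2^{\Theta(n)}$ for each constant width $s\ge6$. For width $n^{1-\varepsilon}$ and fixed $C>2$, it is $2^{n^{\varepsilon\pm o(1)}}$. The upper bound uses nothing beyond conditional terms translated by $\delta$. At this precision, no other kind of auxiliary variable does better, however large its definition.

Informally, a short refutation has to use the multipliers $\chi_v$, and a module that sees few variables cannot know them. The ASP solver can compute them for free. However, it can pass them to the constraint solver only through its choice of inequalities, and too many different choices arise.

## 6 Discussion

Modularity is what lets the translation of [3] process a program rule by rule. Our results show that, over unbounded integers, it can cost exponentially many conflicts. On $\Gamma_n$, a polynomial-size translation can avoid this only by using modules of width $n^{1-o(1)}$.

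The closest earlier work is that of Hadarean, Horn and King [11]. They give a criterion for lower bounds on theory conflicts and apply it to two encodings of a concurrency problem. Their conflicts use only the atoms of the input. Robere, Kolokolova and Ganesh [14] study proof systems for SMT with and without new atoms, and Chu and Stuckey [6] add partial-sum atoms to a constraint solver. Lower bounds with unrestricted inequalities are known for branch-and-bound trees [10] and for resolution over cutting planes without Boolean bounds [16]. These lower bounds concern fixed encodings. Ours range over a semantically defined class of encodings with arbitrarily many new integer variables, and they charge nothing for Boolean reasoning.

Extension variables that depend on few original variables have been studied in propositional and algebraic proof complexity [1, 12]. Our notion of width is in that spirit. The program $\Gamma_n$ is a signed integer relative of Tseitin's formulas [15]. The counting of boxes in our proof is the classical argument associated with [8, 2], and the choice of live switches is a random restriction [9].

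The assumptions matter. Over a finite domain, one can encode all values by Boolean atoms and dispense with the constraint solver. For systems with a finite range, such as *flingo*, our bounds therefore apply only to translations and conflicts that remain valid without that range. We also do not cover non-linear target constraints or auxiliary variables shared between modules. Finally, $\Gamma_n$ becomes easy at a width of about the square root of its size. We do not know whether some programs remain hard at nearly linear width.

## A Proofs of Results

### A.1 The behavior of an arbitrary module

Let $T$ be a module for $\Gamma$ with scope $V$, and let $t$ be a valuation over $V$ with $\langle t,t\rangle\models\Gamma$. A *witness* for $t$ is a valuation $t'$ over $V$ and the auxiliary variables such that

- $t'|_V=t$ and $\langle t',t'\rangle\models T$;
- if $h\subsetneq t'$ and $\langle h,t'\rangle\models T$, then $\langle h,t'\rangle\models\Gamma$ and $h|_V\ne t$.

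**Lemma 1.** *Every such $t$ has a witness.*

*Proof.* Let $\Delta$ consist of the formula

$$\bigwedge\Gamma\ \to\ \bigwedge_{x\in V}\big(\mathit{def}(x)\vee\neg\mathit{def}(x)\big).$$

Its consequent holds exactly when the two valuations of an interpretation agree on $V$. Hence $t$ is a stable model of $\Gamma\cup\Delta$. By Definition 1, it extends to a stable model $t'$ of $T\cup\Delta$. If $h\subsetneq t'$ and $\langle h,t'\rangle\models T$, then $\langle h,t'\rangle$ violates $\Delta$. Since $\langle t',t'\rangle$ satisfies the consequent, $\langle h,t'\rangle$ must satisfy the antecedent and violate the consequent. ∎

Now fix the values of the Boolean variables in $V$. A *curve* is a vector $x(K)$ of integer polynomials without constant terms, one for each integer variable in $V$, that yields a model of $\Gamma$ for every positive integer $K$. Its *sign pattern* assigns to each form $\ell$ the sign of the leading coefficient of $\ell(x(K))$, or $0$ if this polynomial is zero.

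The phrase "for suitable $K$" means "for all sufficiently large multiples $K$ of some positive integer". Finitely many requirements of this kind can be met simultaneously.

**Lemma 2.** *For every curve there are a rational matrix $W$ and an integer vector $w$ such that, for suitable $K$, some witness for $x(K)$ gives the auxiliary integer variables the values $Wx(K)+w$. Here undefined variables are read as $0$. The pair $(W,w)$ depends only on the module, the Boolean values and the sign pattern.*

*Proof.* We use two standard facts about Presburger arithmetic. First, every definable set is a Boolean combination of linear inequalities and congruences. Second, the domain of a definable function has a finite partition into definable sets, on each of which the function is affine with rational coefficients [7, Theorem 1].

Encode a valuation by its integer values together with $0/1$ flags for definedness. Being a witness is a definable relation, because the valuations $h\subseteq t'$ correspond to subsets of a fixed finite set of variables. For each model, choose the witness whose code is least, first in $1$-norm and then lexicographically. This is a definable function, so we may take a partition as above.

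If all moduli in the description of the partition divide $K$, then $x(K)$ satisfies the same congruences as the zero vector. Each polynomial $\ell(x(K))$ is zero or tends to $\pm\infty$. So, for large $K$, the sign pattern determines which inequalities in the description hold. It therefore determines the part containing $x(K)$, and with it $W$ and $w$. Taking $K$ divisible by the denominators of $W$ shows that $w$ is integral. ∎

### A.2 A criterion for lower bounds

Let $T$ be a condition-free theory with integer variables $Z$. Let $\Sigma$ be a finite set, let $d\ge1$, and put $\Omega=\Sigma^d\times\Sigma^d$. A point of $\Omega$ has two *halves* and $2d$ *blocks*. The set $\mathrm{box}(\alpha,\beta)$ consists of the points that take each block from $\alpha$ or from $\beta$.

Suppose that a relation called *far* is given on $\Sigma^d$, and that two independent uniform elements fail to be far with probability at most $\eta$. Two points of $\Omega$ are far if their first halves are far and their second halves are far.

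Suppose also that each $\alpha\in\Omega$ comes with a candidate $\sigma_\alpha$, a vector $w_\alpha\in\mathbb Z^Z$, and vectors $g_{\alpha,1},\dots,g_{\alpha,r}\in\mathbb Q^Z$. A form is *tight* at $\alpha$ if it vanishes on all $g_{\alpha,\nu}$. An inequality $\ell\ge c$ *passes at $\alpha$ with value $\kappa$* if the last non-zero entry of

$$\big(\ \ell(w_\alpha)-c+\tfrac12,\ \ \kappa,\ \ \ell(g_{\alpha,1}),\ \dots,\ \ell(g_{\alpha,r})\ \big)$$

is positive. It passes with value $\kappa$ exactly when its complement does not pass with value $-\kappa$.

**Lemma 3.** *Suppose that, for all far $\alpha,\beta$, a linear functional $\kappa_{\alpha,\beta}$ with rational values is given on the space of forms tight at every point of $\mathrm{box}(\alpha,\beta)$. Assume the following.*

- **(H1)** *If $\beta$ and $\beta'$ agree in one half, then $\kappa_{\alpha,\beta}(\ell)=\kappa_{\alpha,\beta'}(\ell)$ whenever both are defined.*
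- **(H2)** *Let $\ell\ge c$ be an inequality of $T$. If $\ell$ is not tight at $\alpha$, the inequality is in $\sigma_\alpha$ iff it passes at $\alpha$ with value $0$. If $\kappa_{\alpha,\beta}(\ell)$ is defined, the inequality is in $\sigma_\alpha$ iff it passes at $\alpha$ with that value.*

*Put $R=4^d$. Then every refutation of $T$ has more than $\frac13(2\eta)^{-1/(2R(R+1))}$ conflicts.*

*Proof.* If $U\subseteq\Omega$ has density $\rho$, and $\alpha,\beta$ are independent and uniform, then

$$\Pr[\mathrm{box}(\alpha,\beta)\subseteq U]\ge\rho^R.\tag{6}$$

To see this, let $\rho_l$ be the probability that $U$ contains all points obtained from $\alpha$ by replacing some of its first $l$ blocks by those of $\beta$. Condition on all blocks of $\alpha$ and $\beta$ other than the $(l+1)$st. The event for $l+1$ is then the conjunction of two independent copies of the event for $l$. Hence $\rho_{l+1}\ge\rho_l^2$ by the Cauchy–Schwarz inequality. Since $\rho_0=\rho$, this gives (6).

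Take a refutation with $L$ conflicts. We have $L\ge1$ because candidates exist, and we may assume that each conflict is minimal under inclusion. Put $\rho=1/(3L)$. If the claimed bound fails, then

$$2\eta\le\rho^{2R(R+1)}.\tag{7}$$

We construct a candidate that includes no conflict of the refutation.

*Step 1: cells.* For a conflict $\Lambda$, let $U_\Lambda$ be the set of points at which all its forms are tight. We cover most of $U_\Lambda$ by disjoint *cells*.

Suppose that the part $U'$ not yet covered has density at least $\rho$. By (6) and (7), a fraction at least $\rho^R-2\eta\ge\rho^R/2$ of all pairs are far and have their box inside $U'$. So, for some $\beta$, the set

$$E=\{\alpha\in U' : \alpha,\beta\text{ are far and }\mathrm{box}(\alpha,\beta)\subseteq U_\Lambda\}$$

has density at least $\rho^R/2$. Make $E$ a cell with *anchor* $\beta$, and repeat.

Over all conflicts, we obtain at most $2L\rho^{-R}=\frac23\rho^{-(R+1)}$ cells. The uncovered parts have total density less than $L\rho=\frac13$.

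*Step 2: choosing a point.* For cells $E,E'$, call $\alpha\in E\cap E'$ *exceptional* if there is no $\alpha'$ such that $\alpha,\alpha'$ are far and $\mathrm{box}(\alpha,\alpha')\subseteq E\cap E'$. The set of exceptional points for $E,E'$ contains no box of a far pair. By (6), its density is at most $(2\eta)^{1/R}$. Summing over all pairs of cells and using (7) gives total density at most $\frac49$.

As $\frac13+\frac49<1$, we can fix a point $\alpha$ that lies in no uncovered part and is exceptional for no pair of cells. Call $\Lambda$ *active* if $\alpha\in U_\Lambda$. In that case $\alpha$ lies in a cell of $\Lambda$, with some anchor $\beta$. Let $\kappa_\Lambda$ be the restriction of $\kappa_{\alpha,\beta}$ to the span $F_\Lambda$ of the forms of $\Lambda$.

*Step 3: the functionals agree.* Let $\Lambda,\Lambda'$ be active, let $E,E'$ be their cells containing $\alpha$, and let $\ell\in F_\Lambda\cap F_{\Lambda'}$. Choose $\alpha'$ such that $\alpha,\alpha'$ are far and $\mathrm{box}(\alpha,\alpha')\subseteq E\cap E'$. Let $\beta$ be the anchor of $E$.

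Any point that takes each block from $\alpha$, $\alpha'$ or $\beta$ lies in $\mathrm{box}(\xi,\beta)$ for some $\xi\in\mathrm{box}(\alpha,\alpha')\subseteq E$. It therefore lies in $U_\Lambda$. Let $\beta'$ consist of the first half of $\alpha'$ and the second half of $\beta$. Then $\alpha,\beta'$ are far, and (H1) gives

$$\kappa_\Lambda(\ell)=\kappa_{\alpha,\beta}(\ell)=\kappa_{\alpha,\beta'}(\ell)=\kappa_{\alpha,\alpha'}(\ell).$$

The same argument applies to $\Lambda'$. Hence $\kappa_\Lambda(\ell)=\kappa_{\Lambda'}(\ell)$.

*Step 4: the candidate.* We decide whether $\ell\ge c$ belongs to $\sigma$ as follows.

- If $\ell$ is not tight at $\alpha$, include it iff it passes at $\alpha$ with value $0$.
- If $\ell\in F_\Lambda$ for an active $\Lambda$, include it iff it passes at $\alpha$ with value $\kappa_\Lambda(\ell)$.
- Otherwise, include it iff it is in $\sigma_\alpha$.

This is well defined by Step 3. Complementary inequalities fall under the same case and receive opposite decisions, and constant inequalities are decided correctly. So $\sigma$ is an answer. By (H2), it agrees with $\sigma_\alpha$ on the inequalities of $T$. It is therefore a candidate.

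Suppose that $\sigma$ includes a conflict $\Lambda$ of the refutation. Let $\Lambda_0$ consist of the members of $\Lambda$ whose forms are tight at $\alpha$. For suitable $K$, the vector $g=\sum_\nu K^\nu g_{\alpha,\nu}$ is integral, and all forms of $\Lambda\setminus\Lambda_0$ are positive on it. The forms of $\Lambda_0$ vanish on it. If $\Lambda_0\ne\Lambda$, then $\Lambda_0$ has an integer solution by minimality, and adding a large multiple of $g$ solves $\Lambda$. Hence $\Lambda_0=\Lambda$, so $\Lambda$ is active.

Choose $u\in\mathbb Q^Z$ with $\ell(u)=\kappa_\Lambda(\ell)$ for all $\ell\in F_\Lambda$. Every member $\ell\ge c$ of $\Lambda$ has either $\ell(u)>0$, or $\ell(u)=0$ and $\ell(w_\alpha)\ge c$. For suitable $K$, the vector $w_\alpha+Ku$ is then an integer solution of $\Lambda$. This is a contradiction. ∎

### A.3 Proof of Theorem 1

We apply Lemma 3 with $d=1$ and $\Sigma=\{0,1\}^n\setminus\{0\}$. Far means distinct, so $\eta=1/(2^n-1)$. A point $\alpha=(p,q)$ specifies the selected regions and taxes.

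Set $x_{ij}=K^{n(i-1)+j}$, and compute the other variables by (1)–(4). This gives a stable model $t$ of $\Pi_n$ without (5). Extend $t$ to a valuation $t'$ by the witnesses of Lemma 2 for the four modules.

Then $t'$ is a stable model of $T$ without (5). Indeed, suppose that $\langle h,t'\rangle$ satisfies that theory. By the witness property, it satisfies (1)–(4). As it also satisfies the input formulas, $h$ agrees with $t$ on the original variables. The witness property now gives $h=t'$.

For suitable $K$, the integer values of $t'$ form a vector

$$z_\alpha(K)=w_\alpha+\sum_{i,j}K^{n(i-1)+j}\,g_{\alpha,ij}$$

with $w_\alpha$ integral. We order the $g_{\alpha,ij}$ by increasing exponent.

The polynomials $\mathit{row}_1,\dots,\mathit{row}_n$ have strictly increasing degrees and positive leading coefficients. The sign pattern of $(\mathit{row}_1,\dots,\mathit{row}_n,y)$ therefore depends only on $p$. By Lemma 2, $y$ and the auxiliary integer variables of (2) are affine in the row sums, with coefficients depending only on $p$. Likewise, $y'$ and the auxiliary integer variables of (4) are affine in the column sums, with coefficients depending only on $q$. The values in module (1) do not depend on $p$, and those in module (3) do not depend on $q$. Hence, for every form $\ell$,

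$$\ell(g_{\alpha,ij})=a_i(p)\,q_j+p_i\,b_j(q)+D_{ij}(q)+D'_{ij}(p).\tag{8}$$

Here $a$ collects the contributions of $y$ and the auxiliary variables of (2), and $b$ those of $y'$ and the auxiliary variables of (4). Both depend linearly on $\ell$.

Let $\beta=(p',q')$ be far from $\alpha$, and let $\ell$ be tight on their box. The alternating sum of (8) over the four corners gives

$$\big(a_i(p)-a_i(p')\big)(q_j-q'_j)+(p_i-p'_i)\big(b_j(q)-b_j(q')\big)=0\quad\text{for all }i,j.$$

Since $p\ne p'$ and $q\ne q'$, there is a unique number $\kappa$ with

$$a(p)-a(p')=\kappa\,(p-p'),\qquad b(q)-b(q')=-\kappa\,(q-q').$$

Put $\kappa_{\alpha,\beta}(\ell)=\kappa$. This is linear in $\ell$. Either equation alone determines $\kappa$, which proves (H1).

Fix a suitable $K$. Let $\sigma_\alpha$ consist of the inequalities true at $z_\alpha(K)$, except that $y'-y\ge0$ is replaced by its complement. No formula of $T$ other than (5) mentions both $y$ and $y'$. By Observation 1, $M(t')$ is a stable model of the skeleton without (5). The skeleton of (5) is a tautology, so $\sigma_\alpha$ is a candidate.

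An inequality of $T$ outside (5) has $a=0$ or $b=0$, and hence $\kappa=0$ whenever $\kappa$ is defined. For large $K$, it holds at $z_\alpha(K)$ iff it passes with value $0$. The form $y'-y$ of (5) is tight everywhere and has $a(p)=-p$, so $\kappa=-1$ and its inequality does not pass. This proves (H2).

Lemma 3 now gives more than $\frac13\big((2^n-1)/2\big)^{1/40}$ conflicts. ∎

### A.4 Proof of Theorem 2, parts 1 and 2

Let $T=\bigcup_mT_m$ be a translation of $\Gamma_n$ of width at most $s\le n$, with scopes $V_m$. We identify edges with their variables. The edges of a row are horizontal, and those of a column are vertical.

We say that module $m$ *reads* the switches in $V_m$. It also reads $q_j$ if $V_m$ contains an edge of row $j\ge1$, and $p_i$ if $V_m$ contains an edge of column $i\ge1$. Thus it reads at most $s$ switches.

**Lemma 4.** *Let $k,N\ge1$, $d=4k+1$ and $R=4^d$. Suppose that $dN$ of the $p_i$ and $dN$ of the $q_j$ are declared live, and that each module reads at most $k$ live switches. Then every refutation of $T$ has more than $\frac13\,2^{(N-1)/(2R(R+1))}$ conflicts.*

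*Proof.* We construct the data for Lemma 3.

*Step 1: the space.* Set all switches that are not live to false. Distribute the live $p_i$ cyclically among $d$ blocks, in increasing order of index, and do the same with the live $q_j$. The switch settings then form $\Omega=\Sigma^d\times\Sigma^d$ with $\Sigma=\{\pm1\}^N$.

Call two halves far if, for some $l\le N$, more than $2k$ of the $d$ blocks have an odd number of differences in their first $l$ positions. For random halves, these $dN$ parities are independent and uniform. Each $l$ succeeds with probability $\frac12$, so we may take $\eta=2^{-N}$.

*Step 2: a curve for each module.* Number the unit squares of the grid by $\nu=1,\dots,n^2$. For the square with upper right corner $(i,j)$, let $o_\nu(\alpha)$ be the edge vector with entries

$$1\ \text{(bottom)},\qquad p_i\ \text{(right)},\qquad -q_j\ \text{(top)},\qquad -1\ \text{(left)},$$

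and zero elsewhere. Checking the four corners shows that all its balances are zero under $\alpha$.

Let $j_m$ be the first row with no edge in $V_m$. It exists because there are $n+1$ rows. Let $f_m(\alpha)$ have entry $Q_{j-1}$ on the edge from $(0,j-1)$ to $(0,j)$, for $1\le j\le j_m$, and zero elsewhere. If $j_m\ge1$, its balance is $1$ at the root and zero at every other vertex except $(0,j_m)$. If $j_m=0$, it is the zero vector. In both cases,

$$x_{m,\alpha}(K)=K f_m(\alpha)+\sum_\nu K^{\nu+1}o_\nu(\alpha)$$

satisfies every formula of $\Gamma_n$ except the rule at $(0,j_m)$. That rule mentions an edge of row $j_m$, so it is not in the piece translated by $T_m$. The restriction of $x_{m,\alpha}$ to $V_m$ is therefore a curve for this module.

This restriction depends only on switches that the module reads. For the vectors $o_\nu$, this is immediate from their entries. The vector $f_m$ depends only on $q_1,\dots,q_{j_m-1}$, and these are read because all earlier rows have an edge in $V_m$.

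Apply Lemma 2 to each module. Assemble the resulting matrices into a linear map $W_\alpha$ from edge vectors to $\mathbb Q^Z$ that is the identity on the edge coordinates. Assemble the constant vectors into $w_\alpha\in\mathbb Z^Z$, with zeros on the edge coordinates. The part of $W_\alpha$ belonging to module $m$ uses only edges in $V_m$ and depends on at most $k$ live switches.

Put $g_{\alpha,\nu}=W_\alpha o_\nu(\alpha)$, and fix a suitable $K$. Module $m$ has a witness $t_m$ whose integer values are the corresponding coordinates of

$$z_{m,\alpha}=w_\alpha+K\,W_\alpha f_m(\alpha)+\sum_\nu K^{\nu+1}g_{\alpha,\nu}.\tag{9}$$

*Step 3: potentials.* For a form $\ell$, write

$$\ell(W_\alpha x)=\sum_e u_e(\alpha)\,x_e .$$

Each $u_e$ is a sum of functions that depend on at most $k$ blocks of $\alpha$. For an edge $e$ leaving $v$, put $\omega_e=\chi_vu_e$. If $v$ is the lower left corner of square $\nu$, then

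$$\ell(g_{\alpha,\nu})=\chi_v\,(\omega_{\rm bottom}+\omega_{\rm right}-\omega_{\rm top}-\omega_{\rm left}).$$

So, if $\ell$ is tight at $\alpha$, the signed sum of $\omega$ around every square is zero. There are then unique numbers $\pi_v(\alpha)$ with $\pi_{(0,0)}=0$ and $\omega_e=\pi_{v'}-\pi_v$ for each edge $e$ from $v$ to $v'$. Summing along column $0$ gives

$$\ell(W_\alpha f_m(\alpha))=\pi_{(0,j_m)}(\alpha).\tag{10}$$

If $\ell$ involves only variables of module $m$, then $\omega_e=0$ for $e\notin V_m$. In that case $\pi$ is constant along every row or column with no edge in $V_m$.

*Step 4: the candidates.* Define $\sigma_\alpha$ on the inequalities of $T_m$ and their complements by evaluating them at $z_{m,\alpha}$. Evaluate all remaining inequalities at the zero vector.

We must check that two modules $m\ne m'$ never give contradictory decisions. A form that concerns both involves only edges in $V_m\cap V_{m'}$. If it is not tight at $\alpha$, the last sum in (9) decides the inequality in the same way for both, since $K$ is large. If it is tight, then $\pi$ is constant along rows $j_m$ and $j_{m'}$. It is also constant along a column with no edge in $V_m$, and such a column exists since $s\le n$. By (10), the form has the same value at $z_{m,\alpha}$ and $z_{m',\alpha}$.

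Let $M=\bigcup_mM(t_m)$. The witnesses agree on shared switches and define all edges in their scopes. So $M$ restricts to $M(t_m)$ on each module, and it is a model of $T^{\sigma_\alpha}$ by Observation 1.

Suppose that $H\subseteq M$ and $\langle H,M\rangle\models T^{\sigma_\alpha}$. For each $m$, the set $H$ determines some $h_m\subseteq t_m$ with $\langle h_m,t_m\rangle\models T_m$. By the witness property, this interpretation satisfies the piece translated by $T_m$. Every fact $\mathit{def}(x_e)$ and every formula $p\vee\neg p$ belongs to some piece. Hence $H$ and $M$ agree on the atoms of all original variables. The witness property then gives $h_m=t_m$ for all $m$, so $H=M$. Thus $\sigma_\alpha$ is a candidate.

*Step 5: the functionals.* Let $\alpha,\beta$ be far, and let $\ell$ be tight on their box. Parametrize the box by $\theta\in\{\pm1\}^{2d}$, where $+1$ selects a block of $\alpha$ and $-1$ a block of $\beta$. Every function on the box becomes a unique multilinear polynomial in $\theta$. We index monomials by pairs $(S,S')$, where $S$ and $S'$ are sets of blocks in the first and second half.

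Each $u_e$ has degree at most $k$. Up to sign, $P_i$ is a monomial $(A_i,\emptyset)$ and $Q_j$ is a monomial $(\emptyset,B_j)$. Here $A_i$ is the set of blocks in which $\alpha$ and $\beta$ differ on an odd number of the switches $p_1,\dots,p_i$, and $B_j$ is defined likewise. We have $A_0=B_0=\emptyset$. Since the points are far, $|A_i|>2k$ for some $i$ and $|B_j|>2k$ for some $j$.

Fix $(S,S')$. Call column $i$ *remote* if $|S\triangle A_i|>k$, and row $j$ *remote* if $|S'\triangle B_j|>k$. By the triangle inequality, there is at least one remote column and at least one remote row.

For an edge leaving $(i,j)$, we have $\omega_e=P_iQ_ju_e$. If the edge belongs to a remote row or column, the degree bound shows that $(S,S')$ does not occur in $\omega_e$. The coefficient of $(S,S')$ in $\pi_v$ is therefore constant along each remote row and each remote column. Every row meets every column, so it has a single value $c_{S,S'}$ on all of them. Define

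$$\kappa_{\alpha,\beta}(\ell)=\sum_{S,S'}c_{S,S'}.$$

This is linear in $\ell$.

*Step 6: verifying (H1).* For each $S$, let $i(S)$ be the first remote column. This depends only on $S$ and the first halves of $\alpha$ and $\beta$. Take the polynomial $\pi_{(i(S),0)}$ and set its last $d$ variables to $1$. The coefficient of $S$ in the result is $\sum_{S'}c_{S,S'}$.

This computation uses $\pi$ only at points of the box whose second half is that of $\alpha$. Hence $\kappa_{\alpha,\beta}(\ell)$ is determined by $\ell$, $\alpha$ and the first half of $\beta$. Using remote rows instead shows that it is also determined by $\ell$, $\alpha$ and the second half of $\beta$.

*Step 7: verifying (H2).* Let $\ell\ge c$ be an inequality of $T_m$. If $\ell$ is not tight at $\alpha$, the claim follows from (9), as $K$ is large.

Suppose that $\kappa_{\alpha,\beta}(\ell)$ is defined. By Step 3, the polynomial $\pi_v$ is the same for all $v$ in row $j_m$. This row meets every remote column, so $c_{S,S'}$ is the coefficient of $(S,S')$ in $\pi_{(0,j_m)}$. The sum of the coefficients is the value at $\theta=(1,\dots,1)$, which is the point $\alpha$. By (10),

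$$\kappa_{\alpha,\beta}(\ell)=\ell(W_\alpha f_m(\alpha)).$$

Thus $\ell(z_{m,\alpha})=\ell(w_\alpha)+K\kappa_{\alpha,\beta}(\ell)$. For large $K$, the inequality is in $\sigma_\alpha$ iff it passes with value $\kappa_{\alpha,\beta}(\ell)$.

Lemma 3 now applies. ∎

For part 1 of the theorem, take $k=s$ and $N=\lfloor n/(4s+1)\rfloor$. Any choice of live switches meets the hypothesis of Lemma 4, which gives $2^{\Omega(n)}$ conflicts.

For part 2, fix $\gamma'$ with $\gamma<\gamma'<\varepsilon$, and fix $k\ge1$ with $(k+1)(\varepsilon-\gamma')>C$. Put $d=4k+1$ and $N=\lfloor n^{\gamma'}\rfloor$. Choose the two sets of $dN$ live switches independently and uniformly at random. Any given $k+1$ switches are all live with probability at most $(dN/n)^{k+1}$. The probability that some module reads more than $k$ live switches is therefore at most

$$n^C\,\big(n^{1-\varepsilon}\,dN/n\big)^{k+1}\ \le\ d^{k+1}\,n^{C-(k+1)(\varepsilon-\gamma')}.$$

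This is less than $1$ for large $n$, so some choice meets the hypothesis of Lemma 4. Since $k$ is constant, we obtain $2^{\Omega(n^{\gamma'})}$ conflicts. This is at least $2^{n^\gamma}$ for large $n$. ∎

### A.5 The upper bounds

An answer *contains the equation* $\ell=0$ if it contains both $\ell\ge0$ and $-\ell\ge0$. A *step* derives such an equation as a linear combination of others, its premises. With each step we associate two conflicts: the premises together with $\ell\ge1$, and the premises together with $-\ell\ge1$. An answer that contains the premises and includes neither conflict contains the conclusion.

In both constructions below, the facts and the formulas $\delta(\tau)$ force all integer variables to be defined in any model of a skeleton, using the assignments in the case of $\Pi_n$. A candidate therefore contains the defining equations selected by the Boolean values in its stable model.

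*Proof of Proposition 1.* Let $o_{ij}$ name the added term. Let $u_{ij}$ name the $j$th conditional term in the rule for $\mathit{row}_i$, and let $r_i$ name the $i$th conditional term in (2).

If $p_i$ is true, one of two steps, according to $q_j$, derives $o_{ij}=u_{ij}$. One of two further steps, according to $p_i$, derives $r_i=\sum_jo_{ij}$. Symmetrically, the name of the $j$th term in (4) equals $\sum_io_{ij}$. A final step derives $y=y'$, which no candidate contains because of (5). The conflicts of these $O(n^2)$ steps form a refutation. ∎

*Proof of Theorem 2, part 3.* Translate each formula by $\delta$, which gives modules of width at most six. Divide the rows into $\lceil(n+1)/s\rceil$ bands of at most $s$ consecutive rows. Consider an edge $e$ leaving a vertex in row $j$, and let $j_0$ be the first row of its band. Add the module $\delta((x_e|{-x_e}:\psi))$, where $\psi$ is a polynomial-size formula saying that an even number of $q_{j_0+1},\dots,q_j$ are true. Its scope has at most $s$ variables. Call its auxiliary variable $x'_e$.

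Fix a candidate and a stable model of its skeleton. Let $B$ list the signs $Q_{j_0}$ of all bands, and let $y_e$ denote the form $Q_{j_0}x'_e$. The defining equation of $x'_e$ says that $y_e=Q_jx_e$.

For each vertex $(i,j)$ other than the root, multiplying its balance equation by $Q_j$ gives

$$y_{\rm east}+y_{\rm north}-p_i\,y_{\rm west}-y_{\rm south}=0,\tag{11}$$

where absent edges are omitted. This is a single step, and its premises and conclusion depend on a bounded number of signs. Hence $O(n^2)$ steps cover all vertices and all candidates.

Let $\Phi_i$ be the sum of $y_e$ over the horizontal edges entering column $i$, and let $\Phi_{n+1}$ be the zero form. For $i\ge1$, the equations (11) of column $i$ add up to $\Phi_{i+1}-p_i\Phi_i=0$. So a step determined by $i$, $p_i$ and $B$ derives $\Phi_i=0$ from $\Phi_{i+1}=0$ and these equations.

One more step, determined by $B$, derives $\mathit{bal}(0,0)=0$. Its premises are $\Phi_1=0$, the equations (11) of column $0$, and the defining equations of $x'_e$ for the two edges at the root. No candidate contains this conclusion, since every candidate contains $\mathit{bal}(0,0)\ge1$.

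There are at most $2^{n/s+1}$ possible lists $B$. The total number of conflicts is therefore $O(n^2+n\,2^{n/s})$. ∎
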